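\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{A short derivation of the Bartlett factor for testing independence of Poisson variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larsson (2021) calculated a Bartlett factor for the likelihood ratio test that $m$ Poisson variables have no common component. We give a short derivation for every $m$, with a proved remainder of order $n^{-3/2}$. The sample total follows the same model as a single observation, and this yields an exact identity which accounts for the nuisance parameters.

In dimension two we recover Larsson's factor. His general formula needs correction, and we replace it by a shorter one. We also show that the boundary adds a negative term of order $n^{-1/2}$ to the expectation of the statistic.
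\end{abstract}

\section{Introduction}

A Bartlett correction rescales a log likelihood ratio statistic so that its mean agrees with that of the limit distribution through order $n^{-1}$, where $n$ is the sample size. The idea is due to Bartlett (1937). For regular models, Lawley (1956) expressed the factor through cumulants of log likelihood derivatives, and McCullagh and Cox (1986) put it in invariant form. If the null value of a scalar parameter is an endpoint of its range, the limit is instead zero or $\chi^2(1)$, each with probability one half (Self and Liang, 1987). For higher order inference in that situation, see Elkantassi et al.\ (2023).

Our model, treated e.g.\ by Karlis (2003), is $Y_j=U+X_j$ for $j=1,\dots,m$, where $m\ge2$ and $U,X_1,\dots,X_m$ are independent Poisson variables with means $\lambda,\mu_1,\dots,\mu_m$. Let $Q_n$ be twice the log likelihood ratio for $\lambda>0$ against $\lambda=0$. Throughout, the true parameters are $\lambda=0$ and fixed $\mu_j>0$.

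On the event that the estimate $\hat\lambda$ is positive, $Q_n$ has a Taylor approximation $W_n$ with error of order $n^{-3/2}$. Larsson (2021) takes the expectation of this approximation term by term. His main result has the form $1+2R/n+O(n^{-3/2})$, with $R$ explicit. We prove, for all $m$ and $\mu$, that
\begin{align}
EW_n&=1+\frac Bn+O(n^{-3/2}),\label{main}\\
2EQ_n&=1-\frac{\gamma}{3}\sqrt{\frac{2}{\pi n}}+\frac Bn+O(n^{-3/2}),\label{onesided}
\end{align}
where $B$ is given in closed form and $\gamma>0$ is the skewness of the score.

Equation (\ref{main}) is Larsson's result with two necessary corrections. First, although $B=2R$ for $m=2$, his formula for $R$ fails for $m=3$. Second, he presents the expansion as that of $E(Q_n\mid\hat\lambda>0)$, and compares it with $2EQ_n$ in simulations, while the moments he calculates are unconditional. The expansion is false for $2EQ_n$, and in general also for the conditional mean. All comparisons refer to his preprint of March 2021.

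Most of the earlier calculation is spent on the effect of estimating $\mu$. Here that effect comes from one exact conditional identity, and the other terms involving the estimate vanish by orthogonality. We use neither the intermediate results of Larsson (2021) nor Lawley's formula, with its mixed cumulants in $m+1$ parameters. The general tools are classical: conditioning on a sufficient statistic (Bartlett, 1937), orthogonal parameters (Cox and Reid, 1987), and derivatives of the density ratio (see McCullagh, 1987).

Section 2 derives $W_n$ and the conditional identity, and section 3 proves (\ref{main}). Both are elementary. Section 4 proves the additional result (\ref{onesided}), section 5 gives the counterexamples, and section 6 sums up.

\section{Asymptotic approximation of the test statistic}

We use the marginal means $\theta_j=\lambda+\mu_j$ as nuisance parameters, and write
$$x_j=\theta_j^{-1},\qquad s_k=\sum_jx_j^k,\qquad e_2=\sum_{j<k}x_jx_k,\qquad h(t)=\prod_j(1+t_j)-1-\sum_jt_j.$$
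For an observation $y=(y_1,\dots,y_m)$, let $V_k=\prod_jx_j^k\,y_j(y_j-1)\cdots(y_j-k+1)$ and $V=V_1$. The probability of $y$ under $(\lambda,\theta)$, divided by that under $(0,\theta)$, is
\begin{equation}
L(\lambda;y,\theta)=e^{(m-1)\lambda}\sum_{u=0}^{\min y_j}\frac{\lambda^uV_u}{u!}\prod_j(1-\lambda x_j)^{y_j-u}.\label{L}
\end{equation}
Put $\eta_j=x_jy_j-1$, $M=1+\sum_j\eta_j$ and $T=\sum_jx_j^2y_j$. The first two derivatives of (\ref{L}) at $\lambda=0$ are
\begin{equation}
S=V-M=h(\eta),\qquad H=S^2+D,\quad\text{where }D=V_2-V^2+2s_1V-T.\label{SH}
\end{equation}
Under $(0,\theta)$ the $\eta_j$ are independent with mean zero and variance $x_j$, so the information is $I=ES^2=h(x)$.

Let $L_k$ and $l_k$ be the $k$th derivatives at zero of $L$ and $\log L$ with respect to the standardized parameter $\tau=\lambda\sqrt I$. They are polynomials in $y$ of degree at most $km$. We have $l_1=L_1=S/\sqrt I$, $L_2=H/I$ and
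\begin{equation}
\begin{gathered}
l_2=L_2-L_1^2=D/I,\qquad l_3=L_3-3L_1L_2+2L_1^3,\\
l_4=L_4-4L_1L_3-3L_2^2+12L_1^2L_2-6L_1^4.
\end{gathered}\label{lk}
\end{equation}
The factorial moment generating function of the model is $\exp\{\theta\cdot t+\lambda h(t)\}$. Its $k$th derivative at $\lambda=0$ is $h(t)^ke^{\theta\cdot t}$, which has no terms of degree below $2k$. Hence, under $(0,\theta)$,
\begin{equation}
L_k\text{ is orthogonal to all polynomials of degree less than }2k.\label{orth}
\end{equation}
Unless otherwise stated, moments are evaluated at $\theta=\mu$. With $\kappa_k=El_k$, $\gamma=EL_1^3$ and $\beta=E(L_1L_2)$, we get $\kappa_1=0$, $\kappa_2=-1$ and $\kappa_3=2\gamma-3\beta$.

Now let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be the sample and $\bar y$ its mean vector. Multiplying $\lambda$ and one $\mu_j$ by the same number $c$ multiplies the likelihood by $c^{n\bar y_j}e^{-n(c-1)(\lambda+\mu_j)}$. At a maximum this factor is largest for $c=1$, which gives the known fact that $\hat\theta=\bar y$ under both hypotheses (Karlis, 2003). Thus $Q_n=2n\max\ell$, where
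$$\ell=n^{-1}\sum_i\log L(\lambda;\boldsymbol y_i,\bar y),\qquad0\le\lambda\le\min_j\bar y_j.$$
The derivatives of $\ell$ at $\tau=0$ are $a_k=n^{-1}\sum_il_k(\boldsymbol y_i,\bar y)$. Put $Z_k=\sqrt n(a_k-\kappa_k)$. If some $\bar y_j$ is zero, then $Q_n=0$, and we set all $Z_k=0$.

Here is the conditional identity. The total $n\bar y$ follows the same model with parameters $(n\lambda,n\theta)$. Summing over the samples with a given total, we obtain
$$E\Big\{\prod_iL(\lambda;\boldsymbol y_i,\theta)\,\Big|\,\bar y\Big\}=L(n\lambda;n\bar y,n\theta).$$
The left-hand side is a finite sum with multinomial weights that are free of $\theta$. When all $\bar y_j>0$, we may therefore put $\theta=\bar y$ and differentiate at zero. By (\ref{SH}), $S=0$ and $H=h(-x)$ whenever $y=\theta$. With $\hat x_j=1/\bar y_j$, the first two derivatives give
\begin{equation}
E(a_1\mid\bar y)=0,\qquad E(na_1^2+a_2\mid\bar y)=\frac{n\,h(-\hat x/n)}{h(\hat x)}.\label{exact}
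\end{equation}

To control remainders, let $\chi$ be an orthonormal basis of the mean zero polynomials in $Y$ of degree at most $5m$, and put $\zeta=n^{-1/2}\sum_i\chi(\boldsymbol y_i)$. All moments of $\zeta$ are bounded in $n$. We write $O^*(n^{-a})$ for a quantity bounded in absolute value by $Cn^{-a}(1+|\zeta|)^C$ for some $C$. Its expectation is $O(n^{-a})$. An event is \emph{negligible} if its probability is $O(n^{-a})$ for every $a$.

For fixed $\epsilon>0$, the indicator of $\{|\zeta|>\epsilon\sqrt n\}$ is $O^*(n^{-a})$ for every $a$. Also $Z_1,\dots,Z_4$ and the right-hand side of (\ref{exact}) are $O^*(n^C)$, because $\hat x_j\le n$. So is $Q_n$, being at most $-2$ times the log likelihood at the true parameters. Thus it suffices to expand these quantities for small $\zeta/\sqrt n$. There $a_k$ is a fixed smooth function of $\zeta/\sqrt n$, so for $k\le4$,
\begin{equation}
Z_k=G_k+n^{-1/2}q_k+n^{-1}c_k+O^*(n^{-3/2}),\label{Z}
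\end{equation}
where $G_k$, $q_k$ and $c_k$ are fixed linear, quadratic and cubic forms in $\zeta$.

Define
\begin{equation}
W_n=Z_1^2+n^{-1/2}\big(Z_1^2Z_2+\tfrac13\kappa_3Z_1^3\big)+n^{-1}w(Z),\label{W}
\end{equation}
where
$$w(Z)=Z_1^2Z_2^2+\kappa_3Z_1^3Z_2+\tfrac13Z_1^3Z_3+\big(\tfrac14\kappa_3^2+\tfrac1{12}\kappa_4\big)Z_1^4.$$
The next lemma shows that this is the Taylor approximation of $Q_n$, corresponding to equation (40) of Larsson (2021).

\begin{lemma}\label{taylor}
Outside a negligible event, $\hat\lambda>0$ if and only if $Z_1>0$, and $Q_n=W_n\mathbf1\{Z_1>0\}+O^*(n^{-3/2})$.
\end{lemma}

\begin{proof}
We first show, by the argument of Wald (1949), that $\{\hat\lambda\ge\delta\}$ is negligible for each $\delta>0$. The function $\psi=2\log\{(1+L)/2\}\ge\log L$ is continuous in $(\lambda,\theta)$. For $\theta$ near $\mu$ we have $|\psi|\le C(1+|y|^2)$, since $L$ is at most the reciprocal of the null probability of $y$. By Jensen's inequality, $E\psi<0$ at each point $(\lambda,\mu)$ with $\delta\le\lambda\le\min\mu_j$. By dominated convergence, the supremum of $\psi$ over some neighbourhood of that point also has negative mean. Finitely many such neighbourhoods cover all admissible $(\lambda,\theta)$ with $\lambda\ge\delta$ and $\theta$ close to $\mu$. The suprema have all moments, so their sample means are negative outside a negligible event. Then $\ell<0$ for $\lambda\ge\delta$.

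Next, write (\ref{L}) as $e^{(m-1)\lambda}\,\Gamma(\xi)\prod_j(1-\lambda x_j)^{y_j}$, with $\xi=\lambda/\prod_j(1-\lambda x_j)$ and $\Gamma(\xi)=\sum_uV_u\xi^u/u!$. From $0\le V_{u+k}\le V^kV_u$ we get $0\le\Gamma^{(k)}\le V^k\Gamma$ for $\xi\ge0$. So the first five derivatives of $\log L$ are bounded by $C(1+\sum_jy_j)^{5m}$ for small $\lambda$ and $\theta$ near $\mu$. Consequently, if $\delta$ and $\epsilon$ are small and $|\zeta|\le\epsilon\sqrt n$, the first five $\tau$-derivatives of $\ell$ are uniformly bounded for $\lambda\le\delta$, and $\ell''\le-1/2$ there.

If $a_1\le0$, the maximum is therefore at zero. If $a_1>0$, it is at a root $\hat\tau\in(0,2a_1]$ of $\ell'$. With $J=-a_2$, we find $\hat\tau=a_1/J+a_3a_1^2/(2J^3)+O(a_1^3)$, and so
\begin{align*}
2\ell(\hat\tau)&=\frac{a_1^2}J-J\Big(\hat\tau-\frac{a_1}J\Big)^2+\frac{a_3\hat\tau^3}3+\frac{a_4\hat\tau^4}{12}+O(a_1^5)\\
&=\frac{a_1^2}J+\frac{a_3a_1^3}{3J^3}+\Big(\frac{a_3^2}{4J^5}+\frac{a_4}{12J^4}\Big)a_1^4+O(a_1^5).
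\end{align*}
Inserting $a_k=\kappa_k+n^{-1/2}Z_k$ and multiplying by $n$ gives (\ref{W}).
\end{proof}

\section{The expectation of the approximation}

We need two facts about (\ref{Z}). Let $r=\sqrt n(\bar y-\mu)$. Expansion of $l_k(\boldsymbol y_i,\bar y)$ about $\mu$ gives
$$G_k=n^{-1/2}\sum_i\{l_k(\boldsymbol y_i,\mu)-\kappa_k\}+\sum_jr_j\,E\frac{\partial l_k}{\partial\theta_j},$$
and shows that $q_k$ is a sum of products of an $r_j$ and a linear form in $\zeta$. For $k=1,2$, the mean of $l_k$ under $(0,\theta)$ is constant in $\theta$. Differentiating it gives $E(\partial l_k/\partial\theta_j)=-E\{l_k(Y_j-\mu_j)\}/\mu_j$. In view of (\ref{orth}), we obtain the first fact:
\begin{equation}
G_1=n^{-1/2}\sum_iL_1(\boldsymbol y_i),\qquad G_2=n^{-1/2}\sum_ig(\boldsymbol y_i),\label{G}
\end{equation}
where $g$ is the residual of $l_2$ after linear regression on $1,Y_1,\dots,Y_m$. In particular, $r$ is uncorrelated with $G_1$ and $G_2$, and
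$$E(G_1G_2)=E(L_1l_2)=\beta-\gamma,\qquad E(G_1G_3)=E(L_1l_3).$$

Let $E_\varphi$ denote expectation when $\zeta$ is standard normal. For a polynomial $f$ we have $Ef(\zeta)=E_\varphi f+O(n^{-1/2})$, since the cumulants of $\zeta$ beyond the second are $O(n^{-1/2})$. Under $E_\varphi$, any linear form is a combination of $G_1$ and $G_2$ plus a residual which, jointly with $r$, is independent of $(G_1,G_2)$. This gives the second fact:
\begin{equation}
E_\varphi(q_k\mid G_1,G_2)=Eq_k.\label{q}
\end{equation}
Moreover $Eq_1=0$, by (\ref{Z}), because (\ref{exact}) gives $EZ_1=0$ for all $n$.

Now split (\ref{W}) into three parts,
$$W_n=\big(Z_1^2+n^{-1/2}Z_2\big)+n^{-1/2}v(Z)+n^{-1}w(Z),$$
where $v(Z)=(Z_1^2-1)Z_2+\kappa_3Z_1^3/3$. The first part is $1+na_1^2+a_2$, so (\ref{exact}) yields
\begin{equation}
E\big(Z_1^2+n^{-1/2}Z_2\big)=1+\frac{e_2}{nI}+O(n^{-3/2}).\label{part1}
\end{equation}

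For the second part, (\ref{Z}) gives
$$v(Z)=v(G)+n^{-1/2}\big\{q_1(2G_1G_2+\kappa_3G_1^2)+q_2(G_1^2-1)\big\}+O^*(n^{-1}).$$
The expression in braces has $E_\varphi$-mean zero, by (\ref{q}), $Eq_1=0$ and $EG_1^2=1$. Hence, from (\ref{G}),
\begin{equation}
\sqrt n\,Ev(Z)=E(L_1^2g)+\tfrac13\kappa_3\gamma+O(n^{-1/2}).\label{part2}
\end{equation}

For the third part, the fourth moments of the normal distribution give
\begin{equation}
Ew(Z)=Eg^2+2(\beta-\gamma)^2+3\kappa_3(\beta-\gamma)+E(L_1l_3)+\tfrac34\kappa_3^2+\tfrac14\kappa_4+O(n^{-1/2}).\label{part3}
\end{equation}

The regression residual disappears from the sum. Indeed, $l_2-g$ is affine and thus orthogonal to both $g$ and $L_2$, so
$$E(L_1^2g)+Eg^2=E(gL_2)=E(l_2L_2)=EL_2^2-E(L_1^2L_2).$$
By (\ref{lk}), we also have $E(L_1l_3)+\frac14\kappa_4=\frac12EL_1^4-\frac34EL_2^2$. These two expressions add up to $\frac12El_2^2-\frac14EL_2^2$. Inserting $\kappa_3=2\gamma-3\beta$ in the remaining terms of (\ref{part1})--(\ref{part3}), we obtain (\ref{main}) with
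\begin{equation}
B=\frac{e_2}{I}+\frac{2ED^2-EH^2}{4I^2}-\frac{\gamma^2}3+\beta\gamma-\frac{\beta^2}4,\label{B}
\end{equation}
where $\gamma=I^{-3/2}ES^3$ and $\beta=I^{-3/2}E(SH)$. The first term is the price of estimating $\mu$. The rest is the classical factor for a scalar parameter, cf.\ McCullagh and Cox (1986).

It remains to evaluate four moments. Put $p(t)=\prod_j(1+tx_j)$ and $b=1+s_1$, so that $I=p(1)-b$. Independence gives $E(V_2V^2)=p(1)p(4)$ and
\begin{gather*}
A_3=EV^3=\prod_j(1+3x_j+x_j^2),\qquad A_{22}=EV_2^2=\prod_j(1+4x_j+2x_j^2),\\
A_4=EV^4=\prod_j(1+6x_j+7x_j^2+x_j^3).
\end{gather*}
For the other terms we use the Poisson identity $E\{V_kf(Y)\}=Ef(Y_1+k,\dots,Y_m+k)$. It removes a factor $V_k$ and changes $V$, $M$, $T$ into $\Pi_k=\prod_j(1+kx_j+\eta_j)$, $M+ks_1$, $T+ks_2$. Put $N=M^2-T$. Since the second, third and fourth cumulants of $\eta_j$ are $x_j$, $x_j^2$ and $x_j^3$,
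\begin{gather*}
E\Pi_k=p(k),\qquad E(\Pi_kM)=p(k)+p'(k),\qquad E(\Pi_1T)=2s_1p(1)-p'(1),\\
E(\Pi_1M^2)=(1+2s_1)p(1)+p'(1)+p''(1),\qquad E(M+s_1)^2=b^2+s_1,\\
EM^3=1+3s_1+s_2,\qquad ET^2=s_1^2+s_3,\qquad EN^2=1+4s_1+2s_1^2.
\end{gather*}
By (\ref{SH}), $H=V_2-2V(M-s_1)+N$. By (\ref{orth}), $E(SH)=E(VH)$ and $EH^2=E(H-N)^2-EN^2$. Multiplying out, we get
\begin{equation}
\begin{aligned}
ES^3&=A_3-3bp(1)-3p'(1)+3b^2-1-s_2,\\
E(SH)&=p(2)-2p(1)-2p'(1)+b^2-s_2,\\
EH^2&=A_{22}-4\{bp(2)+p'(2)\}+4\{(1+2s_1)p(1)+p'(1)+p''(1)\}\\
&\quad-1-4s_1-2s_1^2,\\
ED^2&=A_4+A_{22}-2p(1)p(4)+4s_1\{p(2)-A_3\}+(4bs_1+2s_2)p(1)\\
&\quad-2p'(1)-2s_1-3s_1^2-4bs_2+s_3.
\end{aligned}\label{moments}
\end{equation}
This completes the proof of the main result.

\begin{proposition}\label{prop}
For every $m\ge2$ and all $\mu_1,\dots,\mu_m>0$,
$$EW_n=1+B/n+O(n^{-3/2}),$$
where $B$ is given by (\ref{B}) and (\ref{moments}) with $x_j=1/\mu_j$.
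\end{proposition}

When $m=2$ we have $p(t)=1+s_1t+e_2t^2$ and $I=e_2$. The four moments in (\ref{moments}) reduce to $e_2^2$, $0$, $4e_2^2$ and $e_2^2(5+3s_1+e_2)$. Hence $B=\frac52+\frac32s_1+\frac16e_2$, in agreement with Larsson (2021).

\begin{corollary}
For $m=2$,
$$B=\frac{1+9\mu_1+9\mu_2+15\mu_1\mu_2}{6\mu_1\mu_2}.$$
\end{corollary}

\section{Bartlett correction at the boundary}

We now pass from $W_n$ to $Q_n$. Since $W_n$ vanishes when $Z_1=0$, lemma \ref{taylor} gives
\begin{equation}
2EQ_n=EW_n+E(W_n\sgn Z_1)+O(n^{-3/2}).\label{split}
\end{equation}
The second term needs some care, because the data are discrete.

In this section, write $G=G_1$. Let $\tilde E$ denote integration against the formal Edgeworth density $\varphi\,(1+n^{-1/2}P_1+n^{-1}P_2)$ of $\zeta$, where $\varphi$ is the standard normal density. The polynomial $P_1$ is odd, $P_2$ is even, and $E_\varphi(P_1\mid G)=\gamma(G^3-3G)/6$.

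We use the standard expansion of the derivatives of a characteristic function (Bhattacharya and Ranga Rao, 1976, theorem 9.10), in the following form. If $\zeta$ is a standardized sum of i.i.d.\ vectors with all moments finite, $G$ is a linear form in $\zeta$ with variance one, and $f$ is a polynomial, then there are $c,C>0$ such that
\begin{equation}
\big|(E-\tilde E)\{f(\zeta)e^{itG}\}\big|\le Cn^{-3/2}e^{-t^2/8}\qquad\text{for }|t|\le c\sqrt n.\label{cf}
\end{equation}
No continuity or Cram\'er condition is required.

\begin{lemma}\label{sign}
For every polynomial $f=f(\zeta)$ and $k=0,1,2$,
$$E\frac{|f|}{1+nG^2}=O(n^{-1/2}),\qquad(E-\tilde E)(G^kf\sgn G)=O(n^{-(k+1)/2}).$$
\end{lemma}

\begin{proof}
Choose $c$ so that (\ref{cf}) holds for $1+f^2$, $G^kf$ and $G^{k+1}f$. The function
$$F(z)=\int_0^c(c-t)^2\cos(tz)\,dt=\frac{2(cz-\sin cz)}{z^3}$$
lies between two positive multiples of $(1+z^2)^{-1}$. By (\ref{cf}), the means of $(1+f^2)F(\sqrt nG)$ under $E$ and $\tilde E$ differ by $O(n^{-3/2})$. The latter mean is $O(n^{-1/2})$, since $F$ is integrable. This proves the first claim.

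Next, take an even Schwartz function $\rho$ with integral one whose Fourier transform $\hat\rho$ vanishes outside $[-c,c]$. With $\sigma(z)=2\int_0^z\rho$,
$$\sigma(\sqrt nG)=\frac1\pi\int\hat\rho(t/\sqrt n)\,\frac{\sin tG}t\,dt.$$
For $|t|\le c\sqrt n$ we have $|t^{-1}(E-\tilde E)(G^kf\sin tG)|\le Cn^{-3/2}e^{-t^2/8}$. This follows directly from (\ref{cf}) if $|t|\ge1$, and from the mean value theorem and (\ref{cf}) for $G^{k+1}f$ otherwise. Hence $(E-\tilde E)\{G^kf\,\sigma(\sqrt nG)\}=O(n^{-3/2})$. Finally,
$$|G|^k\,|\sgn G-\sigma(\sqrt nG)|\le\frac{Cn^{-k/2}}{1+nG^2}.$$
Replacing $\sigma(\sqrt nG)$ by $\sgn G$ therefore costs $O(n^{-(k+1)/2})$, under $E$ by the first claim and under $\tilde E$ by direct integration.
\end{proof}

Where $\sgn Z_1\ne\sgn G$, both $|Z_1|$ and $|G|$ are at most $|Z_1-G|=O^*(n^{-1/2})$. As $W_n=Z_1^2\,O^*(1)$, we have $(1+nG^2)W_n=O^*(n^{-1})$ there. By the first claim of lemma \ref{sign}, we may thus replace $\sgn Z_1$ by $\sgn G$ in (\ref{split}).

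From (\ref{Z}) and (\ref{W}),
$$W_n=G^2+n^{-1/2}Gf_2+n^{-1}f_4+O^*(n^{-3/2}),$$
where $f_2=2q_1+GG_2+\kappa_3G^2/3$ and $f_4$ is a quartic form in $\zeta$. Multiply by $\sgn G$ and apply the second claim to the three terms, with $k=2,1,0$. This replaces $E$ by $\tilde E$ with error $O(n^{-3/2})$. The resulting terms of orders $1$ and $n^{-1}$ are normal means of odd functions of $\zeta$, so they vanish. By (\ref{q}),
$$E_\varphi(f_2\mid G)=(\beta-\gamma+\kappa_3/3)G^2=-\gamma G^2/3.$$
The coefficient of $n^{-1/2}$ is therefore
$$E_\varphi\big(G|G|P_1+|G|f_2\big)=\frac\gamma6E_\varphi\big(|G|^5-5|G|^3\big)=-\frac\gamma3\sqrt{\frac2\pi}.$$
Here $\gamma>0$, because $S=h(\eta)$ has positive coefficients, all moments of the $\eta_j$ are nonnegative, and $E(\eta_1\eta_2)^3>0$. Together with proposition \ref{prop}, this proves the following.

\begin{proposition}\label{boundary}
For every $m\ge2$ and all $\mu_1,\dots,\mu_m>0$, the expansion (\ref{onesided}) holds, with $\gamma=I^{-3/2}ES^3>0$.
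\end{proposition}

The extra term corresponds to the well-known bias $-\gamma/(6\sqrt n)$ of the signed root of the likelihood ratio statistic in regular models (see McCullagh, 1987).

\section{Examples}

We first compare the two formulae for the factor when $m=3$ and $\mu_1=\mu_2=\mu_3=1$. Then $I=4$ and $e_2=3$, and the moments in (\ref{moments}) are $37$, $0$, $92$ and $872$. Thus
$$B=\frac34+\frac{1652}{64}-\frac{1369}{192}=\frac{3731}{192}.$$
Larsson's expression has $K=1972$ and $d_{10}=4$, in his notation, and gives $2R=-493/192$. One cause of the difference is that cross products are dropped in his evaluation of $E(d_{00}^3)$, which here amounts to $ES^3=4$. The value $37$ is easy to check. Among the 64 terms of $(\eta_1\eta_2+\eta_1\eta_3+\eta_2\eta_3+\eta_1\eta_2\eta_3)^3$, the 27 that contain some $\eta_j$ exactly once have mean zero, and the others have mean one.

Next, let $m=2$, so that $\gamma=(\mu_1\mu_2)^{-1/2}$. By proposition \ref{boundary}, $1+B/n$ exceeds $2EQ_n$ for large $n$, and the leading part of the excess decreases with the means. Larsson reports the same pattern in his simulations.

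Conditioning on $\hat\lambda>0$ does not remove the extra term. For $m=2$, $Z_1$ has the sign of the sample covariance. This is the U-statistic $U_n$ with kernel $k(y,y')=(y_1-y_1')(y_2-y_2')/2$ and projection $k_1(y)=Ek(y,Y')=(y_1-\mu_1)(y_2-\mu_2)/2$, where $Y'$ is an independent copy of $Y$. For a centred symmetric kernel with all moments finite and $k_1(Y)$ nonlattice, the Edgeworth expansion of Jing and Wang (2003) gives
$$P(U_n>0)=\frac12-\frac{Ek_1^3+3E\{k_1(Y)k_1(Y')k(Y,Y')\}}{6(Ek_1^2)^{3/2}\sqrt{2\pi n}}+o(n^{-1/2}).$$
Take $\mu_1$ irrational. Then $k_1(Y)$ is nonlattice, as both $\mu_1/2$ and $(1-\mu_1)/2$ are differences of its values. The second term in the numerator is zero, because $k_1$ is orthogonal to affine functions, and $k_1$ has skewness $\gamma$. By lemma \ref{taylor}, $2P(\hat\lambda>0)=1-\gamma/(3\sqrt{2\pi n})+o(n^{-1/2})$. Dividing (\ref{onesided}) by this, we obtain
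$$E(Q_n\mid\hat\lambda>0)=1-\frac1{3\sqrt{2\pi n\mu_1\mu_2}}+o(n^{-1/2}),$$
which is not of the form $1+O(n^{-1})$.

\section{Conclusion}

In every dimension, the Bartlett factor is determined by the information, four moments of the first two derivatives of the density ratio, and the term $e_2/I$ supplied by the distribution of the sample total. It is the coefficient of $n^{-1}$ in both $EW_n$ and $2EQ_n$. The latter also contains a negative term of order $n^{-1/2}$, which a correction of the mean of the one-sided statistic has to include. These results concern expectations, and we have not studied the size of the corrected test in finite samples.

\section*{References}
Bartlett, M.S. (1937) Properties of sufficiency and statistical tests. {\it Proceedings of the Royal Society of London, Series A} 160, 268-282.
\vskip.2cm\noindent
Bhattacharya, R.N., Ranga Rao, R. (1976) {\it Normal Approximation and Asymptotic Expansions.} Wiley, New York.
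\vskip.2cm\noindent
Cox, D.R., Reid, N. (1987) Parameter orthogonality and approximate conditional inference. {\it Journal of the Royal Statistical Society, Series B} 49, 1-39.
\vskip.2cm\noindent
Elkantassi, S., Bellio, R., Brazzale, A.R., Davison, A.C. (2023) Improved inference for a boundary parameter. {\it Canadian Journal of Statistics} 51, 780-799.
\vskip.2cm\noindent
Jing, B.-Y., Wang, Q. (2003) Edgeworth expansion for U-statistics under minimal conditions. {\it Annals of Statistics} 31, 1376-1391.
\vskip.2cm\noindent
Karlis, D. (2003) An EM algorithm for multivariate Poisson distribution and related models. {\it Journal of Applied Statistics} 30, 63-77.
\vskip.2cm\noindent
Larsson, R. (2021) Bartlett correction of an independence test in a multivariate Poisson model. arXiv:2103.10058.
\vskip.2cm\noindent
Lawley, D.N. (1956) A general method for approximating to the distribution of likelihood ratio criteria. {\it Biometrika} 43, 295-303.
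\vskip.2cm\noindent
McCullagh, P. (1987) {\it Tensor Methods in Statistics.} Chapman and Hall, London.
\vskip.2cm\noindent
McCullagh, P., Cox, D.R. (1986) Invariants and likelihood ratio statistics. {\it Annals of Statistics} 14, 1419-1430.
\vskip.2cm\noindent
Self, S.G., Liang, K.Y. (1987) Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. {\it Journal of the American Statistical Association} 82, 605-610.
\vskip.2cm\noindent
Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. {\it Annals of Mathematical Statistics} 20, 595-601.

\end{document}
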